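# Stochastic Mixability from $k$ Predictors: The Exact Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixable loss need not be stochastically mixable on a non-convex model. We determine how far this can be repaired by combining only $k\ge2$ predictors. Suppose the loss is $\eta$-mixable, the model is finite or compact, and the losses of its predictors differ by at most $V$. For every distribution, adding one uniform mixture of $k$ predictors makes the model $\eta_k$-stochastically mixable, where $\eta_k$ is the positive solution $\gamma$ of
$$e^{\gamma V}+k\Big(1+\frac{e^{\eta V}-1}{k}\Big)^{-\gamma/\eta}=k+1 .$$
An example shows that no larger constant is valid for all such losses, however the $k$ predictors are combined. In the same worst-case sense, $\eta_k$ is the optimal constant in high-probability relative-entropy regret bounds for learners that combine $k$ experts per round. Finally, for $\eta V\ge1$, $N\ge2k$ predictors and $n\ge\log_2N$ observations, the worst-case minimax excess risk of estimators that combine $k$ predictors has order $(1/\eta+V/\ln k)(\ln N)/n$.

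## 1 Introduction

In *sequential prediction*, an $\eta$-mixable loss lets a learner compete with $N$ experts at regret $(\ln N)/\eta$ [2]. The experts can be arbitrary, but each prediction combines all of them.

In *statistical learning*, Van Erven, Grünwald, Reid and Williamson [1] introduced the corresponding notion of *stochastic mixability*. It asks that one predictor in the model beat every other in the sense of an exponential moment. For bounded losses and finite models, it gives fast rates for empirical risk minimization [4, 5]. Here a single predictor is used, but the model cannot be arbitrary. Mixability implies stochastic mixability if the model contains the Bayes predictor [1, Lemma 6] or is suitably convex [3, 4], and in general the implication fails [1, Example 2].

**Sparse Aggregation** Between these extremes lie methods that combine a few predictors. For bounded exp-concave losses, two already suffice for fast rates [6, 8, 11]. This raises a quantitative question: how much of the mixability constant can be recovered from $k$ predictors of an arbitrary model?

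**Our Contribution** We answer the question exactly, in the worst case over $\eta$-mixable losses and models whose losses differ by at most $V$. Let $k\ge2$.

**(a)** For every finite or compact model and every distribution, some uniform mixture of $k$ predictors satisfies the stochastic mixability inequality with constant $\eta_k$. The mixture is deterministic, and there is no error term.

**(b)** Every larger constant fails for some loss and some model of size $k+1$. This remains so if the rule for combining predictions is arbitrary and may depend on the distribution.

**(c)** The number $\eta_k$ is also the exact threshold for high-probability relative-entropy regret bounds, when a randomized learner may combine $k$ experts per round.

**(d)** For $\eta V\ge1$, $N\ge2k$ and $n\ge\log_2N$, the minimax excess risk of estimators that combine $k$ out of $N$ predictors is $(\ln N)/(\eta_kn)$, up to a universal factor. In this range, matching the usual rate $(\ln N)/(\eta n)$ therefore takes a number of predictors exponential in $\eta V$.

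**Outline** We define and estimate $\eta_k$ in §2. Result (a) is proved in §3 by local search on a suitable potential, and §4 gives the example for (b). Results (c) and (d) follow in §5 and §6, and §7 compares them with earlier work. The longer proofs are in Appendix A.

## 2 Mixability and Sparse Predictors

### 2.1 Definitions

Let $\ell\colon\mathcal Y\times\mathcal A\to[0,\infty]$ be a loss, $\mathcal F$ a nonempty set of predictors $f\colon\mathcal X\to\mathcal A$, and $P^*$ the distribution of $(X,Y)$. Write $\ell_f(x,y)=\ell(y,f(x))$ and $[m]=\{1,\dots,m\}$. All maps are assumed measurable.

**Definition 1 (Mixability).** The loss is *$\eta$-mixable* if every distribution $\pi$ on $\mathcal A$ admits a prediction $a_\pi$ with $e^{-\eta\ell(y,a_\pi)}\ge\int e^{-\eta\ell(y,a)}\pi(\mathrm da)$ for all $y$.

We assume that for uniform distributions on $k$ points, $a_\pi$ can be chosen as a measurable function of the points. Applying this function to $f_1(x),\dots,f_k(x)$ defines the *uniform mixture* $h$ of $f_1,\dots,f_k$, where repetitions are allowed. It satisfies
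$$e^{-\eta\ell_h}\ge\frac1k\sum_{j=1}^ke^{-\eta\ell_{f_j}}.\tag{1}$$
For log-loss and $\eta=1$, it is the average of $k$ densities.

**Definition 2 (Central Predictors).** A predictor $h$, not necessarily in $\mathcal F$, is *$\gamma$-central* if
$$\mathbf E\big[e^{-\gamma(\ell_f-\ell_h)}\big]\le1\qquad\text{for all }f\in\mathcal F.\tag{2}$$

Thus $(\ell,\mathcal F,P^*)$ is $\gamma$-stochastically mixable in the sense of [1] precisely when $\mathcal F$ contains a $\gamma$-central predictor. If $h$ is $\gamma$-central, then $(\ell,\mathcal F\cup\{h\},P^*)$ is $\gamma$-stochastically mixable.

**Definition 3 (Sparsity and Width).** A predictor $h$ is *$k$-sparse* if $h(x)=A(f_1(x),\dots,f_k(x))$ for some $f_1,\dots,f_k\in\mathcal F$ and some $A\colon\mathcal A^k\to\mathcal A$. The model has *width $V$* if there is a real function $\ell_0(x,y)$ with $\ell_0\le\ell_f\le\ell_0+V$ for all $f\in\mathcal F$. It is *compact* if $\{\ell_f-\ell_0:f\in\mathcal F\}$ is compact in $L_1(P^*)$.

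If the loss takes values in $[0,V]$, every model has width $V$. For log-loss, width is a bound on likelihood ratios within the model.

### 2.2 The Constant

Fix $\eta,V>0$ and $k\ge2$ throughout. Put $\rho=e^{\eta V}$ and
$$G(\vartheta,r)=r^\vartheta+k\Big(1+\frac{r-1}{k}\Big)^{-\vartheta}-(k+1).$$

**Proposition 1.** *The function $G(\cdot,\rho)$ has a unique positive root $\theta$. It is negative on $(0,\theta)$ and positive on $(\theta,\infty)$. With $\eta_k:=\theta\eta$,*
$$G(\theta,r)\le0\qquad\text{for }1\le r\le\rho,\tag{3}$$
$$\min\Big\{\frac\eta8,\frac{\ln k}{2V}\Big\}\le\eta_k<\min\Big\{\frac{k-1}{k+1}\,\eta,\ \frac{\ln k}{V}\Big\}.\tag{4}$$
*With the other parameters fixed, $\eta_k\to\frac{k-1}{k+1}\eta$ as $V\to0$, $V\eta_k\to\ln k$ as $V\to\infty$, and $\eta_k\to\eta$ as $k\to\infty$.*

## 3 Stochastic Mixability from $k$ Predictors

**Theorem 2.** *Let $\ell$ be $\eta$-mixable, let $\mathcal F$ have width $V$, and let $P^*$ be arbitrary. If $\mathcal F$ is finite or compact, then some uniform mixture of $k$ elements of $\mathcal F$ is $\eta_k$-central. Without compactness, for every $\epsilon>0$ some such mixture satisfies (2) with $\gamma=\eta_k$ and right-hand side $1+\epsilon$.*

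The idea is to optimize a criterion over $k$-tuples and then add the $k$ inequalities that result from exchanging one member for $f$. We first illustrate it in a setting where the criterion is quadratic.

**Example 1 (Squared Loss).** Let $\mathcal F$ be a finite subset of a real Hilbert space, and let $Y$ be any point. Choose $f_1,\dots,f_k\in\mathcal F$ to minimize $\sum_{i\le j}\langle f_i-Y,f_j-Y\rangle$, and let $h$ be their average. Translate so that $Y=0$. Exchanging $f_j$ for $f$ changes the criterion by
$$\|f\|^2+k\langle f-f_j,h\rangle-\langle f,f_j\rangle\ge0.$$
Averaging over $j$ gives $\|f\|^2+(k-1)\langle f,h\rangle-k\|h\|^2\ge0$. In the original coordinates this reads
$$\|f-Y\|^2-\|h-Y\|^2\ge\frac{k-1}{k+1}\|f-h\|^2\qquad\text{for all }f\in\mathcal F.\tag{5}$$
The constant is optimal for convex combinations of $k$ elements. Indeed, take $k+1$ orthonormal vectors and $Y=0$. Every such combination has $\|h\|^2\ge1/k$, and an omitted vector $f$ limits the constant to $(1-\|h\|^2)/(1+\|h\|^2)\le(k-1)/(k+1)$.

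For general losses we need a different criterion. For $\mathbf u\in(0,\infty)^k$, let $\tau(\mathbf u)$ be the reciprocal of the *second largest* coordinate, counted with multiplicity. Put $\Pi_{\mathbf u}(s)=\prod_j(1-su_j)$ and define
$$\Phi(\mathbf u)=-\ln\tau(\mathbf u)+\int_0^{\tau(\mathbf u)}\frac{1-\Pi_{\mathbf u}(s)}{s}\,\mathrm ds,\qquad w(\mathbf u)=(k+1)\int_0^{\tau(\mathbf u)}\Pi_{\mathbf u}(s)\,\mathrm ds.$$
Both functions are continuous. Write $\mathbf u^{j\to t}$ for $\mathbf u$ with its $j$th coordinate replaced by $t$.

The theorem rests on two lemmas. The first gives the total effect of the $k$ exchanges.

**Lemma 3.** *For all $\mathbf u\in(0,\infty)^k$ and $t>0$,*
$$t\,w(\mathbf u)\le1+\sum_{j=1}^k\big(\Phi(\mathbf u^{j\to t})-\Phi(\mathbf u)\big).$$

The second compares $w$ with a power mean. For a positive vector of any length $p$, let $M(\mathbf u)=\big(\frac1p\sum_ju_j^{1/\theta}\big)^\theta$.

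**Lemma 4.** *If $\mathbf u\in[1,\rho^\theta]^k$, then $w(\mathbf u)M(\mathbf u)\ge1$.*

*Proof of Theorem 2.* For any predictor $g$, put $u_g=e^{\eta_k(\ell_0+V-\ell_g)}$. Then $u_f\in[1,\rho^\theta]$ for $f\in\mathcal F$. Let $h$ be the uniform mixture of $f_1,\dots,f_k$, and let $\mathbf u=(u_{f_1},\dots,u_{f_k})$. Inequality (1) says that $u_h\ge M(\mathbf u)$. By the two lemmas, at every $(x,y)$ and for every $f\in\mathcal F$,
$$e^{-\eta_k(\ell_f-\ell_h)}=\frac{u_f}{u_h}\le u_f\,w(\mathbf u)\le1+\sum_{j=1}^k\big(\Phi(\mathbf u^{j\to u_f})-\Phi(\mathbf u)\big).\tag{6}$$

Choose the tuple to maximize $\mathbf E[\Phi(\mathbf u)]$. A maximizer exists for finite or compact models, because $\Phi$ is bounded and continuous on $[1,\rho^\theta]^k$. Every term of the sum in (6) then has nonpositive expectation, which proves (2). For a general model, choose a tuple within $\epsilon/k$ of the supremum. □

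The proof only requires that no single exchange improve the tuple. For $k=2$, the criterion amounts to minimizing
$$\mathbf E\Big[\eta_2\max\{\ell_{f_1},\ell_{f_2}\}-\tfrac12e^{\eta_2|\ell_{f_1}-\ell_{f_2}|}\Big].$$
It charges for the larger of the two losses and rewards disagreement.

## 4 Why the Constant Cannot Be Improved

All lower bounds in Theorems 6–8 use the following loss.

**Example 2 (Log-loss with a Floor).** Let $\mathcal Y=[m]$, let $\mathcal A$ be the set of probability vectors $a=(a[1],\dots,a[m])$, and put
$$\ell(y,a)=V-\frac1\eta\ln\big(1+(\rho-1)a[y]\big).\tag{7}$$
This loss takes values in $[0,V]$. It is $\eta$-mixable because $e^{-\eta\ell}$ is affine in $a$. Up to scale and an additive constant, it is the log-loss of the distribution proportional to $1+(\rho-1)a[y]$. The point mass $\delta_z$ has loss $0$ when $y=z$ and loss $V$ otherwise.

When $m$ is large, a combination rule cannot usefully bet on a label that none of its inputs proposes.

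**Lemma 5.** *Let $\xi_1,\dots,\xi_K$ be independent and uniform on $[m]$. Let $S\subseteq[K]$ have size $s\ge1$, and let $a\in\mathcal A$ be a function of $(\xi_j)_{j\in S}$. Then*
$$\mathbf E\,a[\xi_j]=\frac1m\quad(j\notin S),\qquad\frac1s\sum_{j\in S}\mathbf E\,a[\xi_j]\le\frac1s+\frac sm.$$

*Proof.* The first claim follows from independence. In $\sum_{j\in S}a[\xi_j]$, the first occurrences of the distinct labels contribute at most $1$ in total. Each index repeats an earlier label with probability at most $s/m$, and then contributes at most $1$. □

**Theorem 6.** *For every $\gamma>\eta_k$ there exist an $\eta$-mixable loss with values in $[0,V]$, a model of $k+1$ predictors, a distribution $P^*$ and a number $c>0$ such that every $k$-sparse predictor $h$ satisfies*
$$\max_{f\in\mathcal F}\mathbf E\big[e^{-\gamma(\ell_f-\ell_h)}\big]\ge1+c.$$

*Proof.* Use the loss (7). Let $X=(\xi_1,\dots,\xi_{k+1})$ be as in Lemma 5, let $f_i(X)=\delta_{\xi_i}$, and let $Y=\xi_I$ for an independent uniform index $I$. Put $\vartheta=\gamma/\eta$ and
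$$\psi(z)=\big(1+(\rho-1)z\big)^{-\vartheta}.\tag{8}$$
This function is convex and decreasing on $[0,\infty)$.

A $k$-sparse $h$ does not depend on $\xi_i$ for some $i$. For this $i$,
$$e^{-\gamma(\ell_{f_i}-\ell_h)}\ge\big(1+(\rho^\vartheta-1)\mathbf 1\{I=i\}\big)\,\psi\big(h(X)[Y]\big).$$
Apply Jensen's inequality and Lemma 5 separately on $\{I=i\}$ and $\{I\ne i\}$. This gives
$$(k+1)\,\mathbf E\big[e^{-\gamma(\ell_{f_i}-\ell_h)}\big]\ge\rho^\vartheta\psi(1/m)+k\,\psi(1/k+k/m).$$
The right-hand side does not depend on $h$. As $m\to\infty$ it tends to $k+1+G(\vartheta,\rho)$, which exceeds $k+1$ by Proposition 1. □

Elements of $\mathcal F$ are themselves $k$-sparse, so in this example $\mathcal F\cup\{h\}$ is never $\gamma$-stochastically mixable. Since $\eta_k\to0$ as $V\to\infty$, the theorem also rules out any positive constant that depends on $\eta$ and $k$ alone.

## 5 The Same Constant in Sequential Prediction

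Let $\mathcal F$ be finite, and let a sequence $(x_t,y_t)$ be fixed in advance. In round $t$, a *$k$-sparse learner* chooses a $k$-sparse predictor $h_t$, using past observations and private randomness. It then observes $(x_t,y_t)$. Its regret is
$$\mathrm{Reg}_n(f)=\sum_{t\le n}(\ell_{h_t}-\ell_f)(x_t,y_t).$$

Call $\gamma$ *achievable* if for every prior $\pi$ on $\mathcal F$, some $k$-sparse learner has the following guarantee. For every sequence, every $n$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\mathbf E_{f\sim\nu}\,\mathrm{Reg}_n(f)\le\frac{\mathrm{KL}(\nu\|\pi)+\ln(1/\delta)}{\gamma}\qquad\text{for all distributions }\nu\text{ on }\mathcal F.\tag{9}$$
Without the sparsity restriction, the aggregating algorithm [2] gives (9) with $\gamma=\eta$.

**Theorem 7.** *A number $\gamma>0$ is achievable for all $\eta$-mixable losses and all finite models of width $V$ if and only if $\gamma\le\eta_k$.*

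*Proof.* Put $W_n=\sum_f\pi(f)e^{\gamma\mathrm{Reg}_n(f)}$. By the variational formula for relative entropy, (9) is equivalent to $W_n\le1/\delta$.

For sufficiency we may take $\gamma=\eta_k$. Let
$$\pi_t(f)\propto\pi(f)\exp\Big(-\gamma\sum_{s<t}\ell_f(x_s,y_s)\Big).$$
The learner draws $f_1,\dots,f_k$ independently from $\pi_t$ and plays their uniform mixture. Then $W_t/W_{t-1}=\mathbf E_{f\sim\pi_t}\,e^{-\gamma(\ell_f-\ell_{h_t})(x_t,y_t)}$.

Apply (6) with $f$ a further independent draw from $\pi_t$. Each $\mathbf u^{j\to u_f}$ has the same distribution as $\mathbf u$, so the sum in (6) has mean zero. Hence $W_t$ is a supermartingale and $\mathbf EW_n\le1$. Markov's inequality gives (9).

Necessity is proved in §A.4. □

*Remark 1.* Letting $\rho\to\infty$ in Lemma 4 shows that $w(\mathbf u)\max_ju_j\ge1$ on $[1,k]^k$. Theorem 2 and the sufficiency part of Theorem 7 therefore have versions without any mixability assumption: replace $\ell_h$ by $\min_j\ell_{f_j}$ and $\eta_k$ by $(\ln k)/V$.

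## 6 Connection to Minimax Rates

Define
$$\mathcal R_k(n,N)=\sup_{\ell,\mathcal F}\ \inf_{\hat h}\ \sup_{P^*}\Big(\mathbf E[\ell_{\hat h}]-\min_{f\in\mathcal F}\mathbf E[\ell_f]\Big).$$
The outer supremum runs over $\eta$-mixable losses with values in $[0,V]$ and models with at most $N$ elements. The infimum runs over possibly randomized estimators that return a $k$-sparse predictor from $n$ independent observations. The first expectation includes the sample and the randomization.

**Theorem 8.** *Suppose $\eta V\ge1$, $N\ge2k$ and $n\ge\log_2N$. Then*
$$\frac{\ln N}{80\,\eta_k(n+1)}\le\max\Big\{\frac1{10\eta},\frac V{22\ln k}\Big\}\frac{\ln N}{n+1}\le\mathcal R_k(n,N)\le\frac{\ln N}{\eta_k(n+1)}.$$

*Proof.* The first inequality follows from (4), and the second is proved in §A.5.

For the third, run the learner of Theorem 7 with the uniform prior. For every sequence, $\mathbf EW_{n+1}\le1$ and Jensen's inequality give $\mathbf E\,\mathrm{Reg}_{n+1}(f)\le(\ln N)/\eta_k$ for each $f$. Return $h_T$, where $T$ is uniform on $[n+1]$. This uses at most $n$ observations. Since $h_t$ is independent of observation $t$, the expected excess risk is $\mathbf E\,\mathrm{Reg}_{n+1}(f^*)/(n+1)$, where $f^*$ minimizes the risk in $\mathcal F$. □

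Unrestricted estimators attain $(\ln N)/(\eta(n+1))$ for every $V$ [12, Corollary 4.1]. Under the assumptions of Theorem 8, coming within a factor $C$ of this bound requires $k\ge\exp(\eta V/(22C))$.

## 7 Discussion — Related Work

We take results (a)–(d) in turn.

Result (a) is a sparse counterpart of [1, Lemma 6] and of the results for convex models in [3, 4]. Li and Barron [14] approximate the best mixture with $k$ components, at an additive cost of order $1/k$ in risk. In Theorem 2 the entire cost appears in the constant $\eta_k$.

The closest work concerns Audibert's star estimator [6], which mixes two predictors. Liang, Rakhlin and Sridharan [7] proved (5) for it with constant $1/18$. Vijaykumar [8] improved this to $1/9$ and obtained a margin inequality for bounded exp-concave losses. Together with the passage from margin conditions to stochastic mixability in [1], that inequality already yields the order $\min\{\eta,1/V\}$ for $k=2$. What is new in (a) and (b) is the exact constant for every $k$, $\eta$ and $V$, including the improvement by a factor $\ln k$ for large $V$. Example 1 gives the optimal two-point constant $1/3$, for a different estimator. Its criterion is the $Q$-aggregation objective of Dai, Rigollet and Zhang [9] with parameter $1/(k+1)$, restricted to uniform mixtures.

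Summing exchange inequalities is a standard argument for proportional approval voting [15], and local search on an auxiliary potential is used in [16]. The integral in $\Phi$, with upper limit $1$ and binary arguments, is the harmonic score of that voting rule. The ingredients specific to our proof are the cutoff at the second largest coordinate and Lemma 4.

For (c), Saad and Blanchard [10, 11] showed that combining two experts suffices for fast rates and constant regret under boundedness and curvature assumptions. They also restrict the feedback, which we do not. Bhaskara *et al.* [13] obtained constant regret when the learner suffers the smaller of two losses, as in Remark 1. Our use of a supermartingale follows Chernov *et al.* [18], and drawing a committee from the challenger's distribution is the device behind stable lotteries [17]. Theorems 2, 6 and 7 show that here a fixed tuple and a randomized one have the same worst-case constant.

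For (d), the upper bound is a standard online-to-batch conversion [12], and the lower bound uses the classical argument from unseen points [19]. The contribution is the matching dependence on $V/\ln k$.

All optimality statements about $\eta_k$ concern the worst loss with given $\eta$ and $V$. A particular loss may allow a larger constant, and Theorem 8 does not identify the leading constant of the expected excess risk.

## A Additional Material: Proofs

### A.1 Proof of Proposition 1

The function $G(\cdot,\rho)$ is strictly convex, vanishes at $0$, and tends to infinity. Its derivative at $0$ is $\ln\rho-k\ln(1+(\rho-1)/k)$, which is negative by Bernoulli's inequality. This proves the claims about the root and the signs.

For $\vartheta>0$, the derivative $\partial_rG(\vartheta,r)$ has the sign of $g_\vartheta(\ln r)$, where
$$g_\vartheta(z)=(1+\vartheta)\ln\Big(1+\frac{e^z-1}k\Big)-(1-\vartheta)z.$$
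This function is strictly convex and $g_\vartheta(0)=0$. Moreover, $g_\vartheta'(0)<0$ if and only if $\vartheta<(k-1)/(k+1)$.

Since $G(\theta,1)=G(\theta,\rho)=0$, the function $G(\theta,\cdot)$ is not strictly increasing on $[1,\rho]$. Hence $g_\theta'(0)<0$, so $\theta<(k-1)/(k+1)$. It follows that $G(\theta,\cdot)$ first decreases and then increases, which gives (3). By (3), the root $\theta$ is nonincreasing as a function of $\rho$.

Put $R=\rho^\theta=e^{\eta_kV}$ and $B=(1+(\rho-1)/k)^\theta$. The defining equation is $R-1=k(1-1/B)$. Since $B<R$, it gives $R<k$, which completes the upper bound in (4).

If $\rho>k$, let $\alpha=1-\ln k/\ln\rho\in(0,1)$. Then $B\ge(\rho/k)^\theta=R^\alpha$, and concavity in $\alpha$ gives
$$R-1\ge k(1-R^{-\alpha})\ge k\alpha(1-1/R).$$
Thus $R\ge\alpha k$. In particular $R\to k$ as $\rho\to\infty$. For $\rho\ge k^4$ we obtain $R\ge3k/4\ge\sqrt k$, so $\eta_k\ge(\ln k)/(2V)$. At $\rho=k^4$ this says $\theta\ge1/8$, and monotonicity extends that bound to smaller $\rho$. This proves (4).

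It remains to check the other two limits. If $0<\vartheta<(k-1)/(k+1)$, then $g_\vartheta'(0)<0$, so $G(\vartheta,\rho)<0$ for $\rho$ close to $1$. If $0<\vartheta<1$ and $k\to\infty$, then $G(\vartheta,\rho)\to\rho^\vartheta-1-\vartheta(\rho-1)<0$. In either case $\theta>\vartheta$ eventually, and the limit follows from (4). □

### A.2 Proof of Lemma 3

Fix $j$ and put $\Pi_{-j}(s)=\prod_{i\ne j}(1-su_i)$. Let $a\ge b$ be the two largest coordinates other than $u_j$, with $b=0$ and $1/b=\infty$ if $k=2$. Then
$$\tau_j(t):=\tau(\mathbf u^{j\to t})=\frac1{\min\{a,\max\{b,t\}\}}$$
is continuous, piecewise smooth and nonincreasing, with values in $[1/a,1/b]$.

The derivative of the expression defining $\Phi$ with respect to its cutoff is $-\Pi_{\mathbf u}(\tau)/\tau$. This vanishes at $\tau=\tau(\mathbf u)$, which is a root of $\Pi_{\mathbf u}$. Therefore $\varphi_j(t)=\Phi(\mathbf u^{j\to t})$ satisfies
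$$\varphi_j'(t)=\int_0^{\tau_j(t)}\Pi_{-j}(s)\,\mathrm ds$$
for $t\notin\{a,b\}$, and by continuity for all $t>0$.

On $[1/a,1/b]$, one factor of $\Pi_{-j}$ is nonpositive and the others are nonnegative. Since $\tau_j$ is nonincreasing, $\varphi_j'$ is nondecreasing, so $\varphi_j$ is convex. Writing $\tau=\tau(\mathbf u)$, we obtain
$$\Phi(\mathbf u^{j\to t})-\Phi(\mathbf u)\ge(t-u_j)\int_0^\tau\Pi_{-j}(s)\,\mathrm ds.\tag{10}$$

Now $\sum_ju_j\Pi_{-j}=-\Pi_{\mathbf u}'$ and $\sum_j\Pi_{-j}=k\Pi_{\mathbf u}-s\Pi_{\mathbf u}'$. Because $\Pi_{\mathbf u}(0)=1$ and $\Pi_{\mathbf u}(\tau)=0$, the first sum integrates over $[0,\tau]$ to $1$. Integration by parts shows that the second integrates to $w(\mathbf u)$. Summing (10) over $j$ proves the lemma. □

### A.3 Proof of Lemma 4

Call $\mathbf u\in[1,\rho^\theta]^k$ *good* if $w(\mathbf u)M(\mathbf u)\ge1$. The product $wM$ is invariant under permutations and under rescaling. Put $q=1/\theta$.

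*Step 1: vectors $(t,c,\dots,c)$ with $1\le c\le t\le\rho^\theta$ are good.* Direct integration gives
$$w(t,c,\dots,c)=(k+1)\int_0^{1/c}(1-st)(1-sc)^{k-1}\,\mathrm ds=\frac{k+1-t/c}{kc}.$$
With $r=(t/c)^q\in[1,\rho]$, the power mean is $c(1+(r-1)/k)^\theta$. The required inequality is thus $G(\theta,r)\le0$, which is (3).

*Step 2: vectors sufficiently close to the diagonal are good.* Rescale so that $u_j=1+\varepsilon_j$ with $\sum_j\varepsilon_j=0$, and put $\varepsilon^2=\sum_j\varepsilon_j^2$. The interval between $\tau(\mathbf u)$ and $1$ has length $O(\varepsilon)$, and on it every factor of $\Pi_{\mathbf u}$ is $O(\varepsilon)$. Replacing the cutoff by $1$ therefore changes $w$ by $O(\varepsilon^{k+1})=O(\varepsilon^3)$. Also, uniformly on $[0,1]$,
$$\Pi_{\mathbf u}(s)=(1-s)^k-\tfrac12\varepsilon^2s^2(1-s)^{k-2}+O(\varepsilon^3).$$
Hence
$$w(\mathbf u)=1-\frac{\varepsilon^2}{k(k-1)}+O(\varepsilon^3),\qquad M(\mathbf u)=1+\frac{q-1}{2k}\,\varepsilon^2+O(\varepsilon^3),$$
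with implied constants depending only on $k$ and $q$. By (4), $(q-1)/2>1/(k-1)$. So $wM\ge1$ for all sufficiently small $\varepsilon$.

*Step 3: a reduction.* Write $\mathbf u=(t,\mathbf v)$, where $t$ is a largest coordinate. Let $v=\max_jv_j$ and $\mu=M(\mathbf v)$, and define $T\mathbf u=(\mu,\mathbf v)$. Note that $1\le\mu\le v\le t$ and $M(T\mathbf u)=\mu$. We claim that if $T\mathbf u$ is good, then so is $\mathbf u$.

Consider the affine function
$$\Lambda(z)=(k+1)\int_0^{1/v}(1-sz)\,\Pi_{\mathbf v}(s)\,\mathrm ds,$$
which satisfies $\Lambda(t)=w(\mathbf u)$. The largest coordinate of $T\mathbf u$ is $v$, so $\Pi_{T\mathbf u}\le0$ on $[1/v,\tau(T\mathbf u)]$. Consequently
$$\Lambda(\mu)\ge w(T\mathbf u)\ge1/\mu.$$
On the other hand, $0\le\Pi_{\mathbf v}(s)\le(1-s)^{k-1}$ on $[0,1/v]$, so $\Lambda(1)\le1$. By continuity there is $c\in[1,\mu]$ with $c\Lambda(c)=1$.

On $[0,1/c]$ define
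$$D(s)=\Pi_{\mathbf v}(s)\mathbf 1\{s\le1/v\}-(1-sc)^{k-1}.$$
The choice of $c$ gives
$$\int_0^{1/c}(1-sc)D(s)\,\mathrm ds=0.\tag{11}$$
A geometric mean of nonnegative affine functions is concave. Thus $\Pi_{\mathbf v}(s)^{1/(k-1)}-(1-sc)$ is concave on $[0,1/v]$, and it vanishes at $0$. Since also $D\le0$ on $[1/v,1/c]$, there is a point $s_0$ such that $D\ge0$ on $[0,s_0]$ and $D\le0$ on $(s_0,1/c]$.

We now show that $\int_0^{1/c}(1-st)D(s)\,\mathrm ds\ge0$. If $s_0=1/c$, then (11) forces $D=0$ and there is nothing to prove. Otherwise we use the identity
$$1-st=\frac{1-s_0t}{1-s_0c}\,(1-sc)+\frac{t-c}{1-s_0c}\,(s_0-s).$$
The first term integrates to zero against $D$ by (11). The product of the second term with $D$ is nonnegative everywhere.

The inequality just proved says that $w(\mathbf u)\ge w(t,c,\dots,c)$. By Step 1 and $c\le\mu$,
$$w(\mathbf u)\ge\frac1{M(t,c,\dots,c)}\ge\frac1{M(t,\mu,\dots,\mu)}=\frac1{M(\mathbf u)},$$
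which proves the claim.

*Step 4: iteration.* The map $T$ preserves $[1,\rho^\theta]^k$. In the coordinates $z_j=u_j^q$, it replaces a largest coordinate by the average of the others. This lowers $\sum_jz_j$ by at least $(\max_jz_j-\min_jz_j)/(k-1)$. The sum is bounded below, so $\max_jz_j-\min_jz_j\to0$ along the iterates. Some iterate is therefore good by Step 2, and finitely many applications of Step 3 show that $\mathbf u$ is good. □

### A.4 Proof of Necessity in Theorem 7

Let $\gamma>\eta_k$ and $\vartheta=\gamma/\eta$, and let $\psi$ be as in (8). Use the loss (7) with $\mathcal X=[m]^N$, experts $f_i(x)=\delta_{x_i}$ for $i\in[N]$, and the uniform prior.

Generate the rounds independently as follows, for an integer $K>k$. Draw labels $\xi_1,\dots,\xi_K$ uniformly from $[m]$ and indices $g_1,\dots,g_N,I$ uniformly from $[K]$, all independently. Set $x_i=\xi_{g_i}$ and $y=\xi_I$.

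Fix a predictor $h$ that uses the experts in a set $J$ with $|J|\le k$, and let $i\notin J$. The event $\{g_i=I\}$ has probability $1/K$, is independent of $(h(x),y)$, and implies $\ell_{f_i}=0$. Given $(g_j)_{j\in J}$, the prediction $h(x)$ is a function of $k$ of the labels. Lemma 5 and Jensen's inequality therefore give
$$\mathbf E\big[e^{-\gamma(\ell_{f_i}-\ell_h)}\big]\ge\Big(1+\frac{\rho^\vartheta-1}K\Big)\frac{(K-k)\psi(1/m)+k\,\psi(1/k+k/m)}K.$$
As $m\to\infty$, the right-hand side tends to $1+G(\vartheta,\rho)/K+O(K^{-2})$. Since $G(\vartheta,\rho)>0$, we can fix $K$ and $m$ so that it is at least $1+2c$ for some $c>0$ independent of $N$.

Choose $n$ with $(1+c)^n>1+\gamma Vn$. Up to round $n$, the cumulative losses of any two experts differ by at most $Vn$. Each expert thus contributes at most a fraction $e^{\gamma Vn}/N$ of $W_{t-1}$. Discarding the experts used by $h_t$, we find that for any learner and $t\le n$,
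$$\mathbf E[W_t\mid\text{past},h_t]\ge(1+2c)\Big(1-\frac{ke^{\gamma Vn}}N\Big)W_{t-1}\ge(1+c)W_{t-1},$$
provided $N$ is large enough. Hence $\mathbf EW_n\ge(1+c)^n$.

If $\gamma$ were achievable, some learner would satisfy $\Pr(W_n>z)\le1/z$ for all $z>1$, on every fixed sequence. Since $W_n\le e^{\gamma Vn}$, integrating this tail bound gives $\mathbf EW_n\le1+\gamma Vn$. Averaging over sequences contradicts the choice of $n$. □

### A.5 Proof of the Lower Bound in Theorem 8

Let $K\in\{2,2k\}$ and $d=\lfloor\log_KN\rfloor$. The assumptions give $(\ln N)/(2\ln K)\le d\le n$. Use the loss (7).

Let $X=(B,\xi_1,\dots,\xi_K)$, where the labels are as in Lemma 5 and independent of $B$. The variable $B$ takes each value in $[d]$ with probability $1/(n+1)$, and is $0$ otherwise. For $\sigma\in[K]^d$, put $\sigma_0=1$ and $f_\sigma(X)=\delta_{\xi_{\sigma_B}}$. These $K^d\le N$ predictors form the model. Under $P_\sigma$ let $Y=\xi_{\sigma_B}$, so that $f_\sigma$ has risk zero. It suffices to bound the risk of any estimator from below when $\sigma$ is uniformly random.

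With probability
$$\frac d{n+1}\Big(1-\frac1{n+1}\Big)^n\ge\frac{\ln N}{2e(n+1)\ln K},\tag{12}$$
the test point has a value $B\ge1$ that is absent from the sample. Condition on this event, on $B$, on the sample, and on the estimator's randomness. Then $\sigma_B$ is uniform and independent of the test labels, and $\hat h(X)$ depends on at most $k$ of those labels. The loss (7) is convex and decreasing in $a[y]$, so Jensen's inequality applies in both of the following cases.

*Case $K=2k$.* With probability at least $1/2$, the index $\sigma_B$ is not among those used. By Lemma 5 the conditional expected loss is then at least $V-\eta^{-1}\ln(1+(\rho-1)/m)$. Let $m\to\infty$, multiply by (12), and use $\ln(2k)\le2\ln k$. This gives
$$\mathcal R_k(n,N)\ge\frac{V\ln N}{8e(n+1)\ln k}\ge\frac{V\ln N}{22(n+1)\ln k}.$$

*Case $K=2$.* Lemma 5 with $S=\{1,2\}$ gives $\mathbf E\,\hat h(X)[Y]\le1/2+2/m$. As $m\to\infty$, the resulting lower bound on the conditional expected loss tends to
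$$\frac1\eta\ln\frac{2\rho}{\rho+1}\ge\frac1\eta\ln\frac{2e}{e+1}>\frac{0.379}\eta,$$
where we used $\eta V\ge1$. Since $2e\ln2<3.77$, multiplying by (12) gives $\mathcal R_k(n,N)\ge(\ln N)/(10\eta(n+1))$. □
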